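# A Sharp Significance Threshold for the MIT Score of Dynamic Bayesian Networks, and a Proof of de Campos's Conjecture

Claude

*Autonomous unpublished manuscript*

*The globalMIT algorithm learns an optimal dynamic Bayesian network (DBN) whose variables all have the same number of states. Each edge it returns passes a chi-square test of level $\alpha$, given the other parents of the child. We determine how far this guarantee extends to unequal numbers of states, where the MIT penalty is computed by sorting the parents. It holds for all numbers of states and all data sets if and only if $\alpha\ge\alpha^*$, where $0.57<\alpha^*<0.58$. In that range, no data-independent penalty with the same guarantee is smaller on any parent set. Below it, a three-variable time series is a counterexample. The proof shows that a chi-square quantile, as a function of the degrees of freedom, is convex for $\alpha\le 1/2$ and has exactly one inflection point for $\alpha>1/2$. This also settles de Campos's 2006 conjecture that sums of chi-square quantiles are Schur-concave in their positive integer degrees of freedom whenever $\alpha\ge0.59$.*

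## 1 Introduction

Score-based learning of a Bayesian network weighs the fit of a structure against a penalty for its complexity. The MIT (Mutual Information Test) score of de Campos [dC06] takes its penalty from hypothesis testing. Parents enter one at a time, and each is charged the critical value of a conditional independence test. Building on Dojer [Doj06], Nguyen, Chetty, Coppel and Wangikar [NCCW11] adapted this score to DBNs. Their algorithm, globalMIT, finds an optimal network in time polynomial in the number of variables for a fixed sample size. They motivate the score informally by the property that a parent improves it only by passing the test, given all the other parents.

Their theorems assume *variable uniformity*, meaning that all variables have the same number of states. The property is then immediate. Without uniformity, the total charge depends on the order in which the parents enter, and [NCCW11] takes them in decreasing order of their numbers of states. This rule comes from [dC06], where the intended penalty is the maximum over all orders. De Campos showed that sorting attains the maximum if a sum of chi-square quantiles is a Schur-concave function of the degrees of freedom. He conjectured that this is so for $\alpha\ge0.59$. To our knowledge, the conjecture has remained open.

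In this work, we ask how far the guarantee of globalMIT can be improved, either by lowering the penalty or by dropping uniformity. We first prove a lower bound on every data-independent penalty that admits only significant edges. We then show that the sorted penalty meets this bound for all numbers of states exactly when

$$\chi_{\alpha,1}+\chi_{\alpha,4}\le\chi_{\alpha,2}+\chi_{\alpha,3},$$

where $\chi_{\alpha,l}$ is the $\alpha$-quantile of the chi-square distribution with $l$ degrees of freedom. This inequality is equivalent to $\alpha\ge\alpha^*\approx0.571$. For every smaller $\alpha$, we construct a time series on which the guarantee fails. We also prove de Campos's conjecture, with its best possible constant $\alpha_S\approx0.583$. These limits concern the score, and we claim no lower bound on running time.

The main difficulty is the shape of the function $l\mapsto\chi_{\alpha,l}$. The closest results that we know concern the median. Alzer [Alz06] proved that the medians of gamma distributions with integer shape form a convex sequence, and Berg and Pedersen [BP08] proved convexity for real shape. We treat every quantile. We borrow the pairing of the two solutions of $u-\ln u=\text{const}$, used in [BP06] and by Pinelis [Pin21], and the classical method of counting sign changes [Kar68]. The new step is a bound on the number of sign changes that holds for every tangent to the quantile curve.

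The report is organized as follows. Section 2 reviews the score and proves the lower bound. Section 3 establishes the two thresholds, Section 4 locates them and gives examples, and Section 5 concludes.

## 2 A Lower Bound on the Penalty for Dynamic Bayesian Network Structure Learning

In a first-order DBN all edges point forward in time, so the parents of each variable can be chosen separately. Fix $\alpha\in(0,1)$ and write $\chi(l)=\chi_{\alpha,l}$. Fix a child $Y$ with $m+1\ge2$ states, and let $Y^{\to}$ denote its value at the next time point.

A variable $X$ has $r_X\ge2$ states, and a set $\mathbf P$ of variables has $q_{\mathbf P}=\prod_{X\in\mathbf P}r_X$ configurations. Mutual information is computed, with natural logarithms, from the $N_e$ observed transitions.

If parents with $r_1,\dots,r_s$ states enter in this order, their total charge is

$$C(r_1,\dots,r_s)=\sum_{j=1}^{s}\chi\big(m(r_j-1)r_1\cdots r_{j-1}\big).$$

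The penalty $g_{MIT}(\mathbf P)$ of [NCCW11] is the charge for the order $r_1\ge\dots\ge r_s$. We write $g_{\max}(\mathbf P)$ for the largest charge over all orders.

More generally, a *penalty* for $Y$ is any real function $g$ of the multiset of the parents' numbers of states, with $g(\emptyset)=0$. It may depend on $\alpha$ and $m$, but not on the data or on $N_e$. A parent set is *$g$-optimal* if it maximizes

$$2N_e\,I(Y^{\to};\mathbf P)-g(\mathbf P).$$

**Definition 1.** *(soundness) Let $X\notin\mathbf P$. The member $X$ of the parent set $\mathbf P\cup\{X\}$ is significant if it passes the mutual information test [Kul68]:*

$$2N_e\,I(Y^{\to};X\mid\mathbf P)\ge\chi\big(m(r_X-1)q_{\mathbf P}\big).$$

*A penalty $g$ is sound if, for every data set, all members of all $g$-optimal parent sets are significant.*

**Theorem 1.** *A penalty $g$ is sound if and only if*

$$g(\mathbf P\cup\{X\})-g(\mathbf P)\ge\chi\big(m(r_X-1)q_{\mathbf P}\big)\quad\text{for all }\mathbf P\text{ and }X\notin\mathbf P.\tag{1}$$

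*If (1) fails for $\mathbf P$ and $X$, there is a single time series on $|\mathbf P|+2$ variables for which every $g$-optimal parent set has a non-significant member. The penalty $g_{\max}$ is sound, and every sound penalty satisfies $g\ge g_{\max}$.*

*Proof.* If (1) holds, deleting a non-significant parent strictly increases the score, by the chain rule. Hence $g$ is sound.

Suppose that (1) fails. Choose $\theta>0$ strictly between its two sides. Since $g$ depends only on numbers of states, we may take $Y$, $X$ and the members of $\mathbf P$ to be distinct variables. The series will contain no others.

Number the states of each variable from 1. Put $\tau(1)=1$, $\tau(2)=-1$, and $\tau=0$ on all other states. For a configuration $z$ of $\mathbf P$, put $\sigma(z)=\prod_i\tau(z_i)$, the empty product being 1. Let $\iota=1$ if $\mathbf P\ne\emptyset$, and $\iota=0$ otherwise. For a constant $\kappa>0$, a large integer $M$ and $K=\lfloor\kappa\sqrt M\rfloor$, define the positive integers

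$$\nu(z,x,y)=2M+\big(\iota M+K\tau(x)\big)\sigma(z)\tau(y).$$

Form a directed multigraph on the states of $Y$. For all $y',z,x,y$, it has $\nu(z,x,y)$ edges from $y'$ to $y$ with label $(z,x)$. Every ordered pair of states is joined by $2Mq_{\mathbf P}r_X$ edges, so there is an Euler tour.

At time $t$, let $Y$ be the tail of the $t$-th edge of the tour, and let $(\mathbf P,X)$ be its label. At the final time point, let $Y$ be the head of the last edge and set the other variables arbitrarily. This series has three properties.

*(i)* The present value of $Y$ is empirically independent of $(\mathbf P,X,Y^{\to})$. Adding $Y$ to a parent set therefore leaves the mutual information unchanged.

*(ii)* If $\mathbf P\neq\emptyset$, a set that omits a member of $\mathbf P$ has zero mutual information with $Y^{\to}$, because $\tau$ sums to zero. In contrast, $I(Y^{\to};\mathbf P)$ is a positive constant independent of $M$, and $N_e\to\infty$ as $M\to\infty$.

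*(iii)* Let $\bar\nu(z,y)\in\{M,2M,3M\}$ be the average of $\nu$ over $x$. Since $\sum_y\nu$ is constant, Taylor expansion gives

$$2N_e\,I(Y^{\to};X\mid\mathbf P)=2(m+1)\sum_{z,x,y}\nu\ln\frac{\nu}{\bar\nu}=(m+1)\sum_{z,x,y}\frac{(\nu-\bar\nu)^2}{\bar\nu}+O(K^3/M^2).$$

This tends to $c\kappa^2$, where $c>0$ depends only on the numbers of states.

Choose $\kappa$ with $c\kappa^2=\theta$ and take $M$ large. By (ii), every optimal parent set contains $\mathbf P$. By (iii), $\mathbf P\cup\{X\}$ scores strictly higher than $\mathbf P$. An optimal set therefore either contains $Y$, which is non-significant by (i), or equals $\mathbf P\cup\{X\}$, in which $X$ is non-significant by (iii).

Finally, appending $X$ to a maximizing order of $\mathbf P$ shows that $g_{\max}$ satisfies (1). Summing (1) along a maximizing order shows that $g\ge g_{\max}$ for every sound $g$. □

Since $g_{MIT}\le g_{\max}$, the sorted penalty is sound if and only if it equals $g_{\max}$. Under variable uniformity all orders have the same charge, so the two agree for every $\alpha$. We now turn to the general case.

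## 3 The Sharp Threshold for the Sorted Penalty

### 3.1 Shape of the chi-square quantile

We begin with an elementary inequality. For $s>0$, define the positive functions

$$A(s)=se^s-e^s+1,\qquad B(s)=e^s-1-s.$$

**Proposition 1.** *The function $R=\ln(A/B)$ is strictly concave on $(0,\infty)$, and $R(0+)=0$.*

*Proof.* Direct differentiation gives $AA''-(A')^2=-e^sB$ and $BB''-(B')^2=-A$. With $v(s)=R(s)-s/3$, it follows that

$$v''=R''=\frac{A}{B^2}-\frac{e^sB}{A^2}=\frac{e^sB}{A^2}\big(e^{3v}-1\big).$$

Thus $v''$ has the sign of $v$. The expansions

$$A=\frac{s^2}{2}\Big(1+\frac{2s}{3}+\frac{s^2}{4}+\frac{s^3}{15}+\cdots\Big),\qquad B=\frac{s^2}{2}\Big(1+\frac{s}{3}+\frac{s^2}{12}+\frac{s^3}{60}+\cdots\Big)$$

show that $v$ is analytic at 0, with $v(s)=-s^3/405+O(s^4)$.

Let $(0,s_1)$ be the maximal initial interval on which $v<0$. There $v''<0$, and $v'(0)=0$, so $v$ is strictly decreasing and cannot return to zero. Hence $s_1=\infty$ and $R''<0$ throughout. □

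We will twice use the following fact. A continuously differentiable function on an interval has at most one zero if its derivative has the same strict sign at all its zeros.

**Theorem 2.** *Regard $\chi(l)$ as a function of real $l>0$.*

*(a) If $\alpha\le1/2$, then $\chi''>0$ everywhere.*

*(b) If $\alpha>1/2$, there is $l_\alpha\in(0,\infty)$ such that $\chi''>0$ on $(0,l_\alpha)$ and $\chi''<0$ on $(l_\alpha,\infty)$.*

*Proof.* Let $\Phi_x$ be the distribution function of a gamma variable $T$ with density $t^{x-1}e^{-t}/\Gamma(x)$. Define $\gamma(x)$ by $\Phi_x(\gamma(x))=\alpha$. Then $\chi(l)=2\gamma(l/2)$, so it suffices to study $\gamma$. This function is smooth by the implicit function theorem. It satisfies $\gamma'>0$, because $\partial_x\Phi_x(t)=\operatorname{Cov}(\mathbf 1[T\le t],\ln T)<0$.

*Comparison with a tangent.* Fix $x_0>0$ and write the tangent to $\gamma$ at $x_0$ as $b(x+c)$. Then $b>0$ and $x_0+c>0$. For $x$ near $x_0$, put

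$$F(x)=\int_0^\infty\big(\alpha-\mathbf 1[u<b]\big)u^{x-1}e^{-(x+c)u}\,du=\frac{\Gamma(x)}{(x+c)^x}\Big(\Phi_x(\gamma(x))-\Phi_x\big(b(x+c)\big)\Big).$$

The last expression equals $\gamma(x)-b(x+c)$ times a smooth positive function. Therefore $F(x_0)=F'(x_0)=0$, and $F''(x_0)$ has the sign of $\gamma''(x_0)$. If $\gamma''(x_0)=0$, then $F'''(x_0)$ has the sign of $\gamma'''(x_0)$.

*Folding the integral.* For $s>0$, let

$$u_-(s)=\frac{s}{e^s-1},\qquad u_+(s)=e^su_-(s)=u_-(s)+s.$$

Their logarithmic derivatives are

$$(\ln u_-)'=-\frac{A}{s(e^s-1)},\qquad(\ln u_+)'=\frac{B}{s(e^s-1)}.$$

Thus $u_-$ decreases from 1 to 0, and $u_+$ increases from 1 to $\infty$. The function $u-\ln u$ takes the same value $h(s)$ at both points, and $h$ is strictly increasing. Substituting $u=u_-(s)$ on $(0,1)$ and $u=u_+(s)$ on $(1,\infty)$ gives

$$F(x)=\int_0^\infty e^{-xh(s)}w(s)\,ds,$$

where

$$w(s)=\frac{e^{-cu_-}}{s(e^s-1)}\Big[\big(\alpha-\mathbf 1[u_-<b]\big)A+\big(\alpha-\mathbf 1[u_+<b]\big)Be^{-cs}\Big].$$

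The integral converges absolutely for all $x$ near $x_0$, so we may differentiate under it:

$$J_j:=\int_0^\infty h^je^{-x_0h}w\,ds=(-1)^jF^{(j)}(x_0).$$

In particular, $J_0=J_1=0$.

*The signs of $w$.* Let $s_0\ge0$ be the point at which $u_-$ or $u_+$ equals $b$, with $s_0=0$ if $b=1$. On $(0,s_0)$ the two indicators agree, so $w$ has a constant strict sign. For $s>s_0$ we have $u_-<b<u_+$, and $w$ has the sign of

$$\psi(s)=\ln\frac{\alpha}{1-\alpha}-cs-R(s).$$

By Proposition 1, $\psi$ is strictly convex. It has at most two zeros, and its successive signs form a subsequence of $(+,-,+)$. If $\alpha\le1/2$, then $\psi(0+)\le0$, and they form a subsequence of $(-,+)$.

After merging equal neighbouring signs, the signs of $w$ therefore form a subsequence of

$$(-,+,-,+)\ \text{ for every }\alpha,\qquad\text{and of }(+,-,+)\ \text{ for }\alpha\le1/2.\tag{2}$$

Suppose that $w$ changes sign at $s_1<\dots<s_p$ and ends with sign $\epsilon$. Then $\epsilon\,w(s)\prod_i(h(s)-h(s_i))$ is positive almost everywhere. If $J_j=0$ for all $j<p$, integrating this function against $e^{-x_0h}$ gives

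$$\epsilon J_p>0.\tag{3}$$

*Part (a).* Since $J_0=J_1=0$, (3) excludes $p\le1$. By (2), the pattern is $(+,-,+)$. Hence $J_2>0$ and $\gamma''(x_0)>0$.

*Part (b).* Suppose that $\gamma''(x_0)=0$. Then $J_2=0$ as well, so (3) excludes $p\le2$. The pattern is $(-,+,-,+)$, whence $J_3>0$ and $\gamma'''(x_0)<0$. Thus $\gamma''$ has at most one zero, and passes there from positive to negative.

It remains to show that a zero exists. By the central limit theorem, $\gamma(x)-x\sim z\sqrt x$ as $x\to\infty$, for some $z>0$. A convex function that tends to $+\infty$ grows at least linearly, so $\gamma$ is not convex everywhere.

On the other hand, for every $\delta>0$,

$$\Phi_x(\delta x)\ge\frac{e^{-\delta x}(\delta x)^x}{\Gamma(x+1)}\longrightarrow1\qquad(x\to0).$$

Hence $\gamma(x)/x\to0$ as $x\to0$. For a positive concave function this ratio is non-increasing, so $\gamma$ is not concave everywhere either. □

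### 3.2 Ordering the parents

For $j\ge1$, define the increments

$$d_j^{(m)}=\chi((j+1)m)-\chi(jm).$$

We omit the superscript when $m$ is fixed.

**Proposition 2.** *If $i<j$ and $d_i\ge d_j$, then $d_t\ge d_j$ for $i\le t\le j$, and $d_j>d_{j+1}>d_{j+2}>\cdots$. In particular,*

$$d_1\ge d_3\quad\Longrightarrow\quad d_t\ge d_{t+H}\ \text{ for all }t\ge1,\ H\ge2.\tag{4}$$

*Proof.* For $\alpha\le1/2$ the increments are strictly increasing, and the hypothesis never holds.

For $\alpha>1/2$, let $D(y)=\chi(y+m)-\chi(y)$. By Theorem 2, $D'$ is positive for $y\le l_\alpha-m$, negative for $y\ge l_\alpha$, and strictly decreasing in between. So $D$ strictly increases and then strictly decreases, with the first part possibly empty. The hypothesis places the turning point before $jm$, which gives the first assertion.

For (4), note that $t+H\ge3$. If $t\le3$, then $d_t\ge d_3\ge d_{t+H}$. If $t>3$, both indices lie in the decreasing part. □

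The next proposition reduces all parent sets to a single one, consisting of a binary and a ternary variable.

**Proposition 3.** *For a child with $m+1$ states, $g_{MIT}=g_{\max}$ on all parent sets if and only if $d_1\ge d_3$, that is,*

$$\chi(m)+\chi(4m)\le\chi(2m)+\chi(3m).$$

*Proof.* Necessity follows from $C(3,2)-C(2,3)=d_1-d_3$.

For sufficiency, consider adjacent parents with $a>b\ge2$ states, preceded by parents with $q$ joint configurations. Exchanging them changes only their own two terms. With $H=q(a-1)(b-1)\ge2$,

$$\begin{aligned}
&C(\dots,a,b,\dots)-C(\dots,b,a,\dots)\\
&\quad=\big[\chi(mq(a-1))-\chi(mq(b-1))\big]-\big[\chi(mqb(a-1))-\chi(mqa(b-1))\big]\\
&\quad=\sum_{t=q(b-1)}^{q(a-1)-1}(d_t-d_{t+H}).
\end{aligned}\tag{5}$$

If $d_1\ge d_3$, this is non-negative by (4). Any order can therefore be sorted into decreasing order by adjacent exchanges that never lower the charge. □

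### 3.3 Dependence on the significance level

In this subsection, $d_j$ without a superscript means $d_j^{(1)}=\chi(j+1)-\chi(j)$.

**Proposition 4.** *As functions of $\alpha\in(0,1)$, the differences $d_1-d_3$ and $d_1-d_2$ each have exactly one zero, denoted $\alpha^*$ and $\alpha_S$ respectively. Each is negative before its zero and positive after it. Moreover,*

$$0.57<\alpha^*<0.58<\alpha_S<0.59.$$

*Proof.* Table 1 in Section 4 exhibits sign changes in the stated intervals. It thus suffices to show that each difference has a positive derivative at each of its zeros.

At a zero of either difference, Proposition 2 gives $\min(d_1,d_2)\ge d_3>d_4>\cdots$. Since $\chi(l)/l\to1$, this forces $d_1,d_2,d_3\ge1$. Writing $v_l=\chi(l)/2$, we obtain

$$v_3\ge v_1+1,\qquad v_4\ge v_3+\tfrac12.\tag{6}$$

We differentiate with respect to the increasing parameter $y=-\ln(1-\alpha)$. Then $dv_l/dy=\rho_l(v_l)$, where

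$$\rho_l(v)=\int_0^\infty(1+t/v)^{l/2-1}e^{-t}\,dt$$

is the ratio of the upper tail to the density for the gamma distribution of shape $l/2$. We have

$$\rho_2=1,\qquad\rho_3=1+\frac{\rho_1}{2v},\qquad\rho_4=1+\frac1v,\qquad\rho_l'=\Big(1-\frac{l-2}{2v}\Big)\rho_l-1,$$

the second identity following from integration by parts. Jensen's inequality gives

$$\rho_1(v)\ge(1+1/v)^{-1/2}>\frac{2v}{2v+1}.\tag{7}$$

By (6) and (7),

$$\frac12\frac{d}{dy}(d_2-d_3)=2\rho_3(v_3)-1-\rho_4(v_4)>\frac{2}{2v_3+1}-\frac1{v_4}\ge0.\tag{8}$$

Next, put $W(v)=2-\rho_1(v)-\rho_3(v+1)$. The differential equations yield

$$W'=\Big(1-\frac1{2v+2}\Big)W+\frac1{v+1}\Big(1-\frac{2v+1}{2v}\rho_1(v)\Big).$$

The last term is negative by (7), so $W'<0$ wherever $W\le0$. If $W$ were non-positive at some point, it would strictly decrease from there on. This contradicts $W(v)\to0$ as $v\to\infty$, so $W>0$. Since $\rho_3$ is decreasing, (6) gives

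$$\frac12\frac{d}{dy}(d_1-d_2)=2-\rho_1(v_1)-\rho_3(v_3)\ge W(v_1)>0.\tag{9}$$

Inequality (9) handles $d_1-d_2$, and the sum of (8) and (9) handles $d_1-d_3$. □

We can now describe the sorted penalty at every significance level.

**Theorem 3.**

*(a) If $\alpha\ge\alpha^*$, then $g_{MIT}=g_{\max}$ for all numbers of states of the child and the parents. Thus $g_{MIT}$ is sound, and no sound penalty is smaller on any parent set.*

*(b) If $\alpha<\alpha^*$, there is a single time series of two binary variables and one ternary variable for which every $g_{MIT}$-optimal DBN has a non-significant edge.*

*(c) If $\alpha\le1/2$, then $g_{MIT}$ is the smallest charge over all orders, and $g_{\max}$ is obtained by sorting in increasing order.*

*(d) If $1/2<\alpha<\alpha^*$, no fixed ranking of the numbers of states yields $g_{\max}$ on all parent sets of a binary child.*

*Proof.* (a) Proposition 4 gives $d_1\ge d_3$. By (4), for every $m$,

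$$d_1^{(m)}-d_3^{(m)}=\sum_{t=m}^{2m-1}(d_t-d_{t+2m})\ge0.$$

Now apply Proposition 3 and Theorem 1.

(b) Let $Y$ and $U$ be binary, and let $X$ be ternary. Since $d_1<d_3$,

$$g_{MIT}(\{U,X\})-g_{MIT}(\{U\})=\chi(2)+\chi(3)-\chi(1)<\chi(4).$$

This violates (1), so Theorem 1 supplies the time series.

(c) By Theorem 2(a), every summand in (5) is negative. Moving the larger of two adjacent parents forward therefore always lowers the charge.

(d) Since $C(2,3)>C(3,2)$, such a ranking must put 2 before 3. It then orders $j+1$ binary parents and one ternary parent as $(2,\dots,2,3)$. Choose $j$ with $2^j\ge l_\alpha$. For the last two parents $q=2^j$, and (5) is positive by Theorem 2(b). Exchanging them strictly raises the charge. □

Recall that a function $f$ is *Schur-concave* if $f(\mathbf l)\le f(\mathbf l')$ whenever $\mathbf l$ majorizes $\mathbf l'$.

**Theorem 4.** *Let $s\ge2$. The function $(l_1,\dots,l_s)\mapsto\sum_j\chi_{\alpha,l_j}$ is Schur-concave on vectors of positive integers if and only if $\alpha\ge\alpha_S$. In particular, it is Schur-concave for all $\alpha\ge0.59$, as conjectured in [dC06].*

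*Proof.* If $\alpha\ge\alpha_S$, then $d_1\ge d_2$, and Proposition 2 gives $d_1\ge d_2>d_3>\cdots$. The piecewise linear interpolation of $\chi(1),\chi(2),\dots$ is therefore concave. The sum of a concave function over the coordinates of a vector is Schur-concave [MOA11].

If $\alpha<\alpha_S$, then $\chi(1)+\chi(3)>2\chi(2)$, although $(3,1)$ majorizes $(2,2)$. For $s>2$, append the same entries to both vectors. □

### 3.4 globalMIT without variable uniformity

The search itself extends by the pruning argument of [Doj06, NCCW11]. It minimizes $2N_eH(Y^{\to}\mid\mathbf P)+g_{MIT}(\mathbf P)$ over parent sets of increasing size, where $H$ denotes entropy. Whatever the numbers of states, every set of at least $p$ parents has penalty at least

$$\underline g(p)=\sum_{j=1}^{p}\chi(m2^{j-1}).$$

The search may therefore stop as soon as $\underline g(p)$ reaches the best value found so far. The empty set has value at most $2N_e\ln(m+1)\le2N_em$, and $\chi(l)/l$ is bounded away from zero for $l\ge1$. For fixed $\alpha$, the search thus stops at some $p\le\log_2N_e+O(1)$.

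For $\alpha\ge\alpha^*$, Theorem 3 shows that the resulting DBN is also optimal for de Campos's penalty $g_{\max}$, and that all its edges are significant.

## 4 Numerical Evaluation

The proofs use numerical information only through the four bold signs in Table 1.

**Table 1: Chi-square quantiles near the two thresholds**

| $\alpha$ | $\chi(1)$ | $\chi(2)$ | $\chi(3)$ | $\chi(4)$ | $d_1-d_3$ | $d_1-d_2$ |
|---|---|---|---|---|---|---|
| 0.57 | 0.6228 | 1.6879 | 2.7608 | 3.8265 | **−0.0006** | −0.0078 |
| 0.58 | 0.6503 | 1.7350 | 2.8213 | 3.8979 | **+0.0081** | **−0.0016** |
| 0.59 | 0.6788 | 1.7832 | 2.8831 | 3.9706 | +0.0169 | **+0.0045** |

Each quantile is accurate to within $10^{-4}$. This can be checked by evaluating

$$\Pr(\chi^2_l\le2t)=e^{-t}\sum_{j\ge0}\frac{t^{l/2+j}}{\Gamma(l/2+j+1)}$$

with $2t$ equal to the entry plus or minus $10^{-4}$. Here $t<2$, and the terms with $j\ge16$ contribute less than $10^{-8}$. The last two columns are consequently accurate to within $4\cdot10^{-4}$, which determines their signs. Interpolation gives the estimates $\alpha^*\approx0.571$ and $\alpha_S\approx0.583$.

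**Example 1:** Take a binary child with one binary and one ternary parent, and let $\alpha=0.999$. Sorting gives $C(3,2)\approx30.08$, whereas the other order gives $C(2,3)\approx29.29$. By Theorem 1, any penalty that charges less than $C(3,2)$ for this pair admits a non-significant edge on some time series.

**Example 2:** For the same variables at $\alpha=0.5$, the four quantiles are approximately $0.455$, $1.386$, $2.366$ and $3.357$. Given the binary parent, the sorted penalty accepts the ternary one once its statistic exceeds about $3.297$. The test requires about $3.357$. The series of Theorem 3(b) places the statistic between these two values.

**Example 3:** At $\alpha=0.58$, Schur-concavity fails, yet sorting gives the maximum for every parent set. De Campos's sufficient condition is thus strictly stronger than what the score needs.

## 5 Conclusion

This report has determined the range of significance levels over which the statistical guarantee of globalMIT survives the removal of variable uniformity. For $\alpha\ge\alpha^*$, which includes every level used in [NCCW11], the sorted penalty is the least data-independent penalty that admits only significant edges. For every $\alpha<\alpha^*$, three variables suffice to break the guarantee. The threshold rests on the convex-then-concave shape of the chi-square quantile for $\alpha>1/2$, which also proves de Campos's conjecture with its sharp constant.
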